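# LSQ with Growing Errors: The Worst-Case Stability Threshold and Delay Bounds for Heterogeneous Systems with Multiple Dispatchers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Local Shortest Queue (LSQ) load balancing, each dispatcher sends its jobs to the server that looks shortest in its own inexact view. Vargaftik, Keslassy and Orda proved strong stability when the view errors are bounded in expectation. We keep their model, with $n$ heterogeneous servers and i.i.d. arrivals and services of finite variance, and show that the errors may grow linearly with the backlog.

LSQ is strongly stable at every subcritical load if the errors within a view differ by at most $\eta$ times the total backlog, plus a term of bounded mean, for some $\eta<1/(n(H_n-1))$. Here $H_n$ is the $n$-th harmonic number. No larger threshold is valid for all service rates. The same theorem bounds the excess backlog over a pooled server. With bounded third moments and a small capacity slack $\epsilon$, the worst excess for a given error distribution is, up to constants, the mean of its top $\epsilon$-fraction. Finally, consider views that count their own forwarded jobs and refresh each entry independently with probability $p$ per slot. For fixed unequal service rates, and nondegenerate, uniformly square-integrable arrivals and services, this policy is heavy-traffic optimal if and only if $p/(\epsilon\log(1/\epsilon))\to\infty$.

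## I. Introduction

**Background.** When many dispatchers share a set of servers, keeping all of them informed of all queue lengths is expensive. The LSQ family of Vargaftik, Keslassy and Orda [1] lets each dispatcher run join-the-shortest-queue (JSQ) on a local view. The main theorem of [1] states that the system is strongly stable if every entry of every view has expected absolute error at most a constant $C$. The resulting backlog bound has order $(1+C)/\epsilon$, where $\epsilon$ is the spare capacity.

This leaves two questions. How large may the errors be before stability is lost? And how much backlog do they add to that of an ideal pooled server?

**Related work.** The closest result is due to Zhou, Shroff and Wierman [2]. For a class of dispatching rules that contains LSQ, they prove positive recurrence and heavy-traffic optimality, that is, an excess backlog of $o(1/\epsilon)$. They assume light-tailed arrivals and services. For optimality they also assume that every entry is updated in every slot with probability at least a constant $p$. They leave the case where $p$ depends on $\epsilon$ to future work.

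For one dispatcher and bounded arrivals and services, Luo and Zubeldia [3, Cor. 3.7] prove heavy-traffic optimality of periodic sampling policies with period $o(\epsilon^{-1/2})$. Their family contains an LSQ policy. Mendelson and Kuang [4] prove finite-horizon optimality for one dispatcher when the maximal error is negligible on the diffusion scale. Atar and Lipshutz [5] derive diffusion limits under delayed information. For exact JSQ, excess bounds are given in [6], [7]. These works do not identify how large the errors may be, or how rare the random updates.

Our proof uses the drift method of [6] and three other known ideas. Zhou, Tan and Shroff [8] showed that heavy-traffic optimality only requires the queue vector to stay near a suitable cone. Harmonic bounds on the sums of the largest loads come from the cup game of Dietz and Sleator [9], which Jasińska, Kuszmaul and Lee [10] study with inexact observations. Smooth homogeneous Lyapunov functions were used for reflected processes by Dupuis and Williams [11].

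**Contributions.** All results concern the slotted model of Section II, with a fixed number of servers.

*Weaker stability condition and a delay bound.* Theorem 1 charges only for the part of the error that exceeds a fixed fraction $\eta<\eta_n:=1/(n(H_n-1))$ of the backlog. It contains the stability theorem of [1], needs only second moments, and bounds the excess backlog at every subcritical load.

*Tightness.* For every $\eta>\eta_n$, some subcritical system is unstable under such errors (Theorem 2).

*Cost of the error tail.* For small $\epsilon$ and bounded third moments, Theorem 3 determines up to constants the worst excess for a given error distribution. It shows that the condition of [1] does not imply heavy-traffic optimality.

*Update rates.* For nondegenerate, uniformly square-integrable arrivals and services, random updates with $p\gg\epsilon\log(1/\epsilon)$ give heavy-traffic optimality, and so do deterministic updates with period $o(1/\epsilon)$ (Theorems 4 and 5). The first condition is also necessary for independent refreshing on servers of unequal rates (Corollary 2). This answers the question of [2] about $p$ for LSQ dispatching.

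## II. System model

There are $m\ge1$ dispatchers and a set $N=\{1,\dots,n\}$ of $n\ge2$ servers. For $q\in\mathbb R_+^n$ and $S\subseteq N$, write $q(S)=\sum_{i\in S}q_i$ and $|q|=q(N)$. Let $\mathbf 1_S$ be the indicator vector of $S$, and let $H_k=\sum_{l=1}^k1/l$, with $H_0=0$. For a nonnegative process $Y$, put
$$\overline{\mathbb E}[Y]=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Y(t).$$

**Time slots.** In each slot, jobs arrive, are forwarded, and are then served. Let $\mathcal F_t$ be the history at the start of slot $t$. It includes the queue lengths, the views, and the server that each dispatcher will use in slot $t$.

**Dispatchers.** In slot $t$, a total of $a(t)$ jobs arrive and are divided among the dispatchers in an arbitrary way. Server $i$ receives $a_i(t)$ of them.

**Servers.** Server $i$ can complete $s_i(t)$ jobs, so
$$Q_i(t+1)=(Q_i(t)+a_i(t)-s_i(t))^+.$$
The nonnegative integer vectors $(a(t),s_1(t),\dots,s_n(t))$ are i.i.d. with finite second moments, and the vector of slot $t$ is independent of $\mathcal F_t$. We assume $\mathbb E|Q(0)|^2<\infty$.

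**Admissibility.** Let $\lambda=\mathbb Ea$ and $\mu_i=\mathbb Es_i>0$, and assume $\epsilon=\sum_i\mu_i-\lambda>0$. Put
$$\xi=a-\sum_is_i,\qquad X=1+a+\sum_is_i,\qquad \Lambda=\mathbb E\big[X^2\min\{X,1/\epsilon\}\big].$$
To track constants, fix $B$ such that
$$\mathbb EX^2\le B,\qquad \min_i\mu_i\ge1/B,\qquad \mathbb E\,\xi^-\ge1/B. \tag{1}$$
Every system has such a $B$, because $\mathbb E\xi^-\ge\epsilon$. Note that $\epsilon\le B$ and $1/B\le\Lambda\le\mathbb EX^3$.

Unless stated otherwise, $K$ and $c$ are positive constants that depend only on $n$, $B$ and the parameter $\eta$ below. They may change from line to line.

**Pooled benchmark.** Let $P(0)=0$ and $P(t+1)=(P(t)+\xi(t))^+$. By induction, $D(t)=|Q(t)|-P(t)$ is nonnegative under every policy. The *excess* of a policy is
$$\mathcal E=\overline{\mathbb E}[D].$$
Define the nonincreasing function $g(x)=\mathbb E[X^2\min\{1,X^2/x^2\}]$, with $g(0)=\mathbb EX^2$. Since $X\ge1$, we have $g(x)\ge\min\{1,x^{-2}\}$.

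**Lemma 1.** *$P(t)$ converges in distribution to some $P_\infty$, and $\mathbb EP(t)\to\mathbb EP_\infty$. With $\nu=\mathbb P(P_\infty=0)$:*

*(a) $\epsilon/(2B)\le\nu\le B\epsilon$, and $\mathbb P(P_\infty\le x)\le B\epsilon(x+1)$ for $x\ge0$;*

*(b) $\overline{\mathbb E}[g(P)]\le4B\epsilon\Lambda$;*

*(c) $\mathbb E\xi^2/(2\epsilon)-2B\Lambda\le\mathbb EP_\infty\le\mathbb E\xi^2/(2\epsilon)$.*

*Proof.* See Appendix A. ∎

## III. LSQ load balancing

### A. The LSQ family

Dispatcher $j$ holds a real-valued view $\tilde Q_i^j(t)=Q_i(t)+e_i^j(t)$ of each queue.

**Definition 1** (LSQ [1]). A policy is an LSQ policy if, in every slot $t$, every dispatcher $j$ sends all its jobs to a server that minimizes $\tilde Q_i^j(t)$.

Shifting a whole view by a constant changes no decision. We therefore measure the error by its spread,
$$Z(t)=\max_j\max_{i,k}\big(e_i^j(t)-e_k^j(t)\big).$$
Whatever the tie-breaking rule,
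$$a_i(t)>0\quad\Longrightarrow\quad Q_i(t)\le\min_kQ_k(t)+Z(t). \tag{2}$$

### B. Sufficient stability condition

Recall that $\eta_n=1/(n(H_n-1))$, and note that $\eta_n\le1$.

**Assumption 1.** For some $0<\eta<\eta_n$, we have $\overline{\mathbb E}\big[(Z-\eta|Q|)^+\big]<\infty$.

The condition $\mathbb E|e_i^j(t)|\le C$ of [1] gives $\mathbb EZ(t)\le mnC$, so it implies Assumption 1. The tolerance $\eta_n$ does not depend on the load, the service rates or the number of dispatchers.

### C. Stability and delay of LSQ

**Definition 2.** A system is *strongly stable* if $\overline{\mathbb E}[|Q|]<\infty$, or equivalently $\mathcal E<\infty$. A *heavy-traffic family* is a family of systems with $\epsilon\to0$, common $m$, $n$ and $B$, and uniformly integrable $X^2$. Policies for such a family are *heavy-traffic optimal* if $\epsilon\mathcal E\to0$.

In a heavy-traffic family, the last inequality in (1) rules out vanishing noise, and uniform integrability gives $\epsilon\Lambda\to0$.

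**Theorem 1.** *Let $0<\eta<\eta_n$. There is $K=K(n,\eta,B)$ such that, for every LSQ policy and every $L>0$,*
$$\mathcal E\le L+K\Lambda+\frac K\epsilon\,\overline{\mathbb E}\Big[\big(Z-\eta\max\{|Q|,L\}\big)^+\Big]. \tag{3}$$
*In particular, Assumption 1 implies strong stability.*

*Proof.* We construct a smooth function $F(q)$ that equals $|q|$ when the queues are roughly balanced. Elsewhere it also depends on sets of queues that are too long to receive jobs unless the error is large. We then bound the drift of a nearly quadratic function of $F$.

**The function $F$.** Let $\gamma=(\eta+\eta_n)/2$ and
$$r_k=\frac kn+\gamma(n-k)(H_n-H_{n-k}),\qquad 0\le k\le n.$$
Then $r_0=0$ and $r_n=1$, and the increments satisfy
$$w_k:=r_k-r_{k-1}=\frac1n+\gamma(1-H_n+H_{n-k})\ge w_n=\frac1n-\gamma(H_n-1)>0.$$
Hence $1/n\le r_k\le1$ for $k\ge1$. Moreover,
$$\frac{1-r_k}{n-k}=w_k-\gamma,\qquad1\le k<n. \tag{4}$$

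Put $\delta=\min\{w_n/2,(\gamma-\eta)/5\}\le1/4$. Set $F(0)=0$. For $q\in\mathbb R_+^n\setminus\{0\}$, let $F=F(q)>0$ solve
$$\sum_{\emptyset\ne S\subseteq N}u_S^4=1,\qquad u_S=\frac1\delta\Big(\frac{q(S)}{r_{|S|}F}-1+\delta\Big)^+. \tag{5}$$
The sum decreases continuously from $\infty$ to $0$ as $F$ grows, strictly while it is positive. So the solution exists and is unique.

Call $S$ *active* if $u_S>0$, that is, if $q(S)>(1-\delta)r_{|S|}F$. Every $u_S$ is at most $1$, and some set is active. Therefore
$$q(S)\le r_{|S|}F\ \text{ for all }S,\qquad |q|\le F\le2n|q|. \tag{6}$$
Let $u(q)=\max_{S\ne N}u_S$.

**Lemma 2.** *If $S$ is active and $i\in S$, then $q_i\ge\delta F$. If also $S\ne N$, then $q_i-\min_kq_k\ge(\eta+3\delta)F$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Away from the origin, $F$ is twice continuously differentiable and $\nabla F=\sum_S\pi_S\mathbf 1_S$, where $0\le\pi_S\le n$ and $\pi_S=0$ unless $S$ is active. With $\omega=\sum_{S\ne N}\pi_S$,*
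$$\pi_N+\omega\ge1,\quad \omega\ge2^{-n}u^3,\quad\|\nabla F-\mathbf 1_N\|\le Ku^3,\quad\|\nabla^2F\|\le Ku^2/|q|.$$
*The local Lipschitz constant of $u$ at $q$ is at most $K/|q|$.*

*Proof.* See Appendix C. ∎

**The Lyapunov function.** Let
$$\rho(x)=\min\Big\{1,\frac{(x-(1-\delta)L)^+}{\delta L}\Big\},$$
and define $\varphi$ by $\varphi''=\rho^2$ and $\varphi(0)=\varphi'(0)=0$. Then $\varphi'(x)=\delta L\rho(x)^3/3+(x-L)^+$. Since $\rho$ is nondecreasing,
$$\max\{x-L,\ \delta x\rho(x)^3/3\}\le\varphi'(x)\le x\rho(x)^2. \tag{7}$$
Put $\Phi=\varphi\circ F$ and $v=\rho\circ F$. The function $\Phi$ vanishes near the origin, so it is $C^2$ on the whole orthant. Since $\rho'(x)\le1/(\delta x)$ almost everywhere, $v$ also has local Lipschitz constant at most $K/|q|$.

Let $\epsilon'=\min\{\epsilon,1/(2B)\}$ and $Y=(Z-\eta\max\{|Q|,L\})^+$. We claim that, with $q=Q(t)$,
$$\mathbb E[\Phi(Q(t+1))-\Phi(q)\mid\mathcal F_t]\le-\epsilon'(|q|-L)+\tfrac12\mathbb E\xi^2+Kg(|q|)+KY(t). \tag{8}$$
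If $q=0$, this follows from $\Phi(Q(t+1))\le KX^2$. Suppose $q\ne0$.

Write $\Delta=Q(t+1)-q$ and $\Delta_i=a_i-s_i+U_i$, where $U_i\ge0$ is the unused service. Then $\|\Delta\|_1\le X$ and $\sum_iU_i\le X$, and $U_i>0$ forces $q_i<X$. Put $\chi=\min\{1,X/|q|\}$, so that $X^2\chi^2$ has conditional mean $g(|q|)$. We expand $\Phi(q+\Delta)$ to second order. Functions written without an argument are evaluated at $q$.

**First-order term.** This term equals
$$\varphi'(F)\sum_S\pi_S\sum_{i\in S}(a_i-s_i+U_i).$$
We split it into three parts.

First, by Lemma 2, a member of an active set has unused service only if $X>\delta|q|$. So the $U_i$ contribute at most $K|q|X\,\mathbb 1\{X>\delta|q|\}\le KX^2\chi^2$.

Second, suppose that $\varphi'(F)>0$ and that an active set $S\ne N$ receives a job. Then $F>(1-\delta)L$, so $\max\{|q|,L\}\le(1+2\delta)F$. By (2) and Lemma 2, $Z\ge(\eta+3\delta)F$, and hence $Y\ge\delta F$. So arrivals to sets $S\ne N$ contribute at most $KaY$, whose conditional mean is at most $KY$.

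Third, the remaining part has conditional mean
$$-\varphi'(F)\Big(\epsilon\pi_N+\sum_{S\ne N}\pi_S\,\mu(S)\Big).$$
By Lemma 3, the bracket is at least $\epsilon'(1-\omega)+\omega/B\ge\epsilon'+\omega/(2B)$.

Using (6) and (7), the conditional mean of the first-order term is therefore at most
$$-\epsilon'(|q|-L)-c|q|(uv)^3+Kg(|q|)+KY. \tag{9}$$

**Remainder.** For some $\hat q=q+\theta\Delta$ with $0<\theta<1$, twice the remainder equals
$$v(\hat q)^2(\nabla F(\hat q)\cdot\Delta)^2+\varphi'(F(\hat q))\,\Delta^{\mathsf T}\nabla^2F(\hat q)\Delta.$$
By Lemma 3, (6) and (7), this is at most
$$v(\hat q)^2(\mathbf 1_N\cdot\Delta)^2+KX^2u(\hat q)^2v(\hat q)^2. \tag{10}$$
We have $|u(\hat q)-u|+|v(\hat q)-v|\le K\chi$. This follows from the Lipschitz bounds if $X\le|q|/2$, and from $u,v\in[0,1]$ otherwise.

If no service is unused, then $\mathbf 1_N\cdot\Delta=\xi$. If some service is unused, there are two cases. Either $N$ is active, and then $\chi\ge\delta$ by Lemma 2. Or $N$ is inactive, and then $2^nu^4\ge1$ by (5). Thus, always,
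$$(\mathbf 1_N\cdot\Delta)^2\le\xi^2+KX^2(u^2+\chi^2).$$
So (10) is at most $\xi^2+KX^2((uv)^2+\chi^2)$, and the conditional mean of the remainder is at most
$$\tfrac12\mathbb E\xi^2+K(uv)^2+Kg(|q|). \tag{11}$$

For $y\in[0,1]$, the quantity $Ky^2-c|q|y^3$ is positive only if $y<K/(c|q|)$. It is therefore at most a constant times $\min\{1,|q|^{-2}\}\le g(|q|)$. Adding (9) and (11), with $y=uv$, proves (8).

**Summation.** Take expectations in (8) and sum over $t<T$. All $\mathbb E\Phi(Q(t))$ are finite and nonnegative, and $g(|Q|)\le g(P)$. Dividing by $\epsilon'T$ and using Lemma 1(b) gives
$$\overline{\mathbb E}[|Q|]\le L+\frac{\mathbb E\xi^2}{2\epsilon'}+\frac K{\epsilon'}\big(\epsilon\Lambda+\overline{\mathbb E}[Y]\big).$$
If $\epsilon'=\epsilon$, subtract $\mathbb EP_\infty$ and apply Lemma 1(c) to get (3). Otherwise $1/\epsilon'=2B\le2B^2/\epsilon$ and $\mathbb E\xi^2/(2\epsilon')\le B^2\le B^3\Lambda$, so (3) follows again. ∎

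Letting $L\downarrow0$, or taking $L=z/\eta$, gives two special cases.

**Corollary 1.** *Let $0<\eta<\eta_n$. If $Z(t)\le\eta|Q(t)|$ for all $t$, then $\mathcal E\le K\Lambda$. If $Z(t)\le z$ for all $t$, then $\mathcal E\le z/\eta+K\Lambda$.*

Thus errors below the fraction $\eta$ of the backlog preserve even heavy-traffic optimality.

### D. Tightness of the threshold

The constant $\eta_n$ cannot be increased in Assumption 1, or in either part of Corollary 1.

**Theorem 2.** *For every $n\ge2$ and $\eta>\eta_n$, there is a system with deterministic arrivals and services and $\epsilon=1$ in which the following hold, from suitable finite initial states.*

*(a) Some LSQ policy has $Z(t)\le\eta|Q(t)|$ for all $t$, and $|Q(t)|\to\infty$.*

*(b) For all large $z$, some LSQ policy has $Z(t)\le z$ for all $t$, and $\mathcal E\ge z/\eta-1$.*

*Proof.* We choose a small $\alpha>0$ and then a large integer $\kappa$. Let $s_i\equiv\mu_i=\kappa^i$ and $a\equiv\lambda=\sum_i\mu_i-1$. Then $P\equiv0$, and $|Q|$ drops by at most one per slot.

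**Rounds.** A round starts from a large backlog $V$. Put $V'=(1-\alpha)V$ and $y=\eta V'$. The round has phases $k=1,\dots,n-1$. In phase $k$, every dispatcher sees queue $k$ exactly and overestimates all other queues by $y$. The phase ends as soon as
$$Q_k\ge y-\alpha V+\max_{i>k}Q_i, \tag{12}$$
which may be immediately.

**Length of a phase.** In phase $k$, jobs go to minimal coordinates of $x=Q-y\mathbf 1_{\{k\}}$. Projection onto the orthant does not increase the distance to $y\mathbf 1_{\{k\}}$. So in one slot, $\|x\|_2^2$ increases by at most
$$2\Big(\lambda\min_lx_l-\sum_i\mu_ix_i\Big)+C_\kappa=-2\min_lx_l-2\sum_i\mu_i\big(x_i-\min_lx_l\big)+C_\kappa,$$
where $C_\kappa$ depends only on $n$ and $\kappa$.

We have $\min_lx_l\ge-y$. While (12) fails, some $i>k$ has $x_i-x_k>\alpha V$. If $\alpha\kappa^2\ge2\eta+1$ and $V\ge C_\kappa$, it follows that $\|x\|_2^2$ drops by at least $\alpha V\kappa^{k+1}$ in every slot of the phase.

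Initially $\|x\|_2\le V+y$, and a change of phase adds at most $2y$. So $\|x\|_2\le AV$ throughout, where $A=1+2n\eta$. Phase $k$ thus lasts at most $A^2V/(\alpha\kappa^{k+1})$ slots.

Take $\kappa^2\ge nA^2/\alpha^2$. Then the round lasts at most $\alpha V$ slots. Hence $|Q|\ge V'$ and $Z=y\le\eta|Q|$ throughout the round. Also, servers $1,\dots,k-1$ together complete at most $\alpha V$ jobs during phase $k$.

**Growth in a round.** Let $W_k$ be the value of $Q_1+\dots+Q_k$ at the end of phase $k$, with $W_0=0$. Put $b_k=(V'-W_k)/(n-k)$. At the end of phase $k$ we have $\max_{i>k}Q_i\ge b_k$, so (12) gives
$$W_k-W_{k-1}\ge y-2\alpha V+b_k.$$
The left side equals $(n-k+1)b_{k-1}-(n-k)b_k$. Hence
$$b_k\le b_{k-1}-\frac{y-2\alpha V}{n-k+1}.$$
Summing from $b_0=V'/n$, we find that the final backlog is at least
$$W_{n-1}=V'-b_{n-1}\ge V'-V'/n+(y-2\alpha V)(H_n-1).$$
As $\alpha\to0$, the ratio of the right side to $V$ tends to $1+\eta(H_n-1)-1/n>1$. Fix $\alpha$ so that this ratio is at least $1+\alpha$.

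For (a), run rounds one after another. For (b), let $V=\lfloor z/((1-\alpha)\eta)\rfloor$ and start with backlog $V$. After each round, use exact views until the backlog equals $V$ again, and then start a new round. Then $Z\le z$ and $|Q|\ge(1-\alpha)V\ge z/\eta-1$ at all times. ∎

## IV. Simplified delay conditions

We now evaluate (3) under conditions that are easier to check. From here on, $\eta=\eta_n/2$.

### A. Errors with a given tail

Let $\zeta\ge0$ be a random variable with quantile function $\zeta^*$. Call a policy *$\zeta$-accurate* if $\mathbb P(Z(t)>x)\le\mathbb P(\zeta>x)$ for all $t$ and $x$. For $\epsilon<1$, the conditional value-at-risk of $\zeta$ is [13]
$$\mathrm{CVaR}_\epsilon(\zeta)=\frac1\epsilon\int_{1-\epsilon}^1\zeta^*(y)\,dy=\inf_{z>0}\Big\{z+\frac1\epsilon\mathbb E(\zeta-z)^+\Big\}.$$

**Theorem 3.** *For $\epsilon<1$, every $\zeta$-accurate LSQ policy satisfies*
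$$\mathcal E\le K\big(\mathrm{CVaR}_\epsilon(\zeta)+\Lambda\big).$$
*There is $\epsilon_0=\epsilon_0(B)>0$ such that, in every system with $\epsilon\le\epsilon_0$ and for every $\zeta$, some $\zeta$-accurate LSQ policy satisfies*
$$\mathcal E\ge c\,\mathrm{CVaR}_\epsilon(\zeta)-K.$$

*Proof.* For the upper bound, take $L=z/\eta$ in (3) and minimize over $z$.

For the lower bound, let $0=\tau_0<\tau_1<\cdots$ be the times at which $P(t)=0$. The next lemma shows that backlog created soon after these times persists.

**Lemma 4.** *There is $c_0=c_0(B)\le1/(128B)$ with the following property. Let $z>0$ and an integer $\ell\ge1$ satisfy $\sqrt\ell+\epsilon\ell\le c_0z$, and let $J=\lfloor z/(128B)\rfloor$. Suppose that, for all large $l$ in some residue class modulo $J$,*
$$\mathbb P\Big(\max_{\tau_l\le t\le\tau_l+\ell}|Q(t)|\ge z\Big)\ge\frac12.$$
*Then $\liminf_{T\to\infty}T^{-1}\sum_{t<T}\mathbb ED(t)\ge z/16$.*

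*Proof.* See Appendix D. ∎

Let $z_0=z_0(B)$ be large. Choose $t_0$ such that $\mathbb P(P(t)=0)\le2\nu$ for $t\ge t_0$. At time zero, the policy draws $z=\zeta^*(y)$ with $y$ uniform on $(1-\epsilon,1)$. It also tosses an independent coin with success probability $\theta$. If the coin fails or $z<z_0$, it uses exact views forever.

Otherwise it draws a uniform residue class modulo $J=\lfloor z/(128B)\rfloor$. At each time $\tau_l\ge t_0$ with $l$ in this class, it starts a *burst* of $\ell=\lceil4Bz\rceil$ slots. In slots covered by a burst, all dispatchers see queue 1 exactly and overestimate the other queues by $z$. In all other slots the views are exact.

Given $z\ge z_0$ and a successful coin, any fixed slot is covered with probability at most $2\nu\ell/J\le K_0\epsilon$, where $K_0=K_0(B)\ge1$. Take $\theta=1/K_0$. Then, for $x\ge0$,
$$\mathbb P(Z(t)>x)\le\epsilon\,\mathbb P(z>x)\le\mathbb P(\zeta>x),$$
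so the policy is $\zeta$-accurate.

During a burst, all jobs go to server 1 as long as $Q_1<z$. If $Q_1$ never reaches $z$, then the sum of $a-s_1$ over the burst is less than $z$. For $\epsilon\le1/(2B)$, this sum has mean at least $\ell/(2B)\ge2z$ and variance at most $B\ell$. By Chebyshev's inequality, $Q_1$ reaches $z$ with probability at least $1/2$ when $z_0$ is large.

For large $z_0$ and small $\epsilon_0$, we also have $\sqrt\ell+\epsilon\ell\le c_0z$. Apply Lemma 4 conditionally on the initial draws, and then Fatou's lemma:
$$\mathcal E\ge\frac\theta{16}\mathbb E[z;\,z\ge z_0]\ge\frac\theta{16}\big(\mathrm{CVaR}_\epsilon(\zeta)-z_0\big).\qquad∎$$

For example, let $\zeta$ equal $C/\epsilon$ with probability $\epsilon$, and zero otherwise. The policy above has $|e_i^j(t)|\le Z(t)$, so it satisfies the condition $\mathbb E|e_i^j(t)|\le C$ of [1]. Yet $\mathcal E\ge cC/\epsilon-K$. That condition therefore does not imply heavy-traffic optimality, for any $C>0$.

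In contrast, domination by one fixed $\zeta$ of finite mean does imply optimality, because then $\epsilon\,\mathrm{CVaR}_\epsilon(\zeta)\to0$.

### B. Stochastic updates

**Assumption 2.** The views are exact at time zero. If entry $(i,j)$ is *updated* in slot $t$, then $e_i^j(t+1)=0$. Otherwise $|e_i^j(t+1)-e_i^j(t)|\le X(t)$.

This covers views that stay frozen between updates. It also covers views that count the dispatcher's own forwarded jobs, as in the algorithms of [1].

**Theorem 4.** *Let Assumption 2 hold and let $\epsilon\le1$. Suppose that, given $\mathcal F_t$, each entry is updated in slot $t$ with probability at least $p>0$. Then, with $\hat p=\max\{p,\epsilon\}$,*
$$\mathcal E\le K\Big(\Lambda+\frac1p\log\frac{2m}{\hat p}\Big).$$

*Proof.* Let $G=G(t)\le t$ be the least $k\ge0$ such that every entry was exact at some time in $[t-k,t]$. Let $V=\sum_{\tau=t-G}^{t-1}X(\tau)$. Then $Z(t)\le2V$ and $P(t)\ge P(t-G)-V$.

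Put $b=\mathbb EX+\epsilon+1\le3B$, and define an auxiliary queue by
$$R(0)=0,\qquad R(t+1)=(R(t)+X(t)-b)^+.$$
Then $V\le bG+R(t)$.

Let $\beta=\eta/4$, and take $L=3bk_0/(2\beta)$ for an integer $k_0\ge1$. Since $\eta\max\{|Q|,L\}\ge2\beta P+2\beta L$ and $\beta\le1$,
$$\big(Z(t)-\eta\max\{|Q(t)|,L\}\big)^+\le Y_1(t)+\big(3R(t)-\beta P(t)\big)^+, \tag{13}$$
where $Y_1(t)=\big(3b(G-k_0)-\beta P(t-G)\big)^+$.

**Lemma 5.** $\overline{\mathbb E}[(3R-\beta P)^+]\le K\epsilon\Lambda$.

*Proof.* See Appendix E. ∎

It remains to bound $Y_1$. If $G(t)\ge k$, then some entry had no update in slots $t-k,\dots,t-1$. Hence
$$\mathbb P(G(t)\ge k\mid\mathcal F_{t-k})\le mn\,e^{-pk},\qquad1\le k\le t.$$
Take $k_0=\lceil6p^{-1}\log(2m/\hat p)\rceil$, so that $e^{-pk_0/2}\le(\hat p/(2m))^3$.

If $p<\epsilon$, then
$$\mathbb EY_1(t)\le3b\,\mathbb E(G-k_0)^+\le Kme^{-pk_0}/p\le K\epsilon/p.$$
If $p\ge\epsilon$, we sum over the values of $G$:
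$$\mathbb EY_1(t)\le\sum_{k_0<k\le t}3bk\cdot mn\,e^{-pk}\;\mathbb P\big(P(t-k)\le3bk/\beta\big).$$
By dominated convergence and Lemma 1(a),
$$\overline{\mathbb E}[Y_1]\le Km\epsilon\sum_{k>k_0}k^2e^{-pk}\le Km\epsilon\,p^{-3}e^{-pk_0/2}\le K\epsilon.$$
In both cases, (3), (13) and Lemma 5 give the result. ∎

### C. Deterministic updates

**Theorem 5.** *Let Assumption 2 hold, and suppose that every entry is updated in any $k_0$ consecutive slots. Then $\mathcal E\le K(\Lambda+k_0)$. In a heavy-traffic family, $k_0=o(1/\epsilon)$ therefore gives optimality.*

*Proof.* The derivation of (13) used only Assumption 2. Here $G\le k_0$, so $Y_1=0$. Apply Lemma 5 and (3). ∎

## V. Example LSQ policy

We show that the logarithm in Theorem 4 is needed, even for a natural variant of the sampling policies of [1].

In *LSQ-Random$(p)$*, the views start exact. Each dispatcher adds the jobs that it forwards to the corresponding entry of its view. At the end of each slot, each entry is updated with probability $p>0$, independently of everything else. Assumption 2 and the update condition of Theorem 4 both hold.

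**Proposition 1.** *Suppose $\lambda/n-\min_i\mu_i\ge2d>0$. There are $c,p_0>0$, depending only on $m,n,B,d$, such that LSQ-Random$(p)$ satisfies*
$$\mathcal E\ge\frac cp\log\frac1{\hat p}\qquad\text{whenever }\hat p=\max\{p,\epsilon\}\le p_0.$$

*Proof.* In this proof, constants may also depend on $m$ and $d$. Let server 1 be the slowest, and put
$$T_0=\lceil1/p\rceil,\qquad T_1=\Big\lceil\frac{\log(1/\hat p)}{4mnp}\Big\rceil,\qquad z=\frac{dT_1}{5m}.$$
A *trial* consists of a first part of $T_0$ slots and a second part of $T_1$ slots. It *succeeds* if:

1. every entry is updated in the first part, and none in the second;
2. at most $z$ jobs arrive in the first part, and at most $z$ in each slot of the second;
3. the sum of $a/n-s_1$ over the second part is at least $dT_1$.

We claim that $|Q|$ reaches $z$ during a successful trial, counting its final instant. Suppose not. Then all entries lie in $[0,2z]$ at the start of the second part. In that part, a dispatcher only increases a smallest entry, by at most $z$ per slot. So its entries stay within $2z$ of each other.

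If the dispatcher forwards $A$ jobs in the second part, its entry for server 1 ends at or above $A/n-2z$. It has thus sent at least $A/n-4z$ jobs to server 1. Summing over the dispatchers, the final value of $Q_1$ is at least $dT_1-4mz\ge z$, a contradiction.

For $p\le1/2$, the first condition has probability at least $2^{-mn}e^{-2pmnT_1}\ge c\sqrt{\hat p}$. The other two conditions are independent of it. By the Markov and Chebyshev inequalities, they fail with probability at most
$$\frac{BT_0}z+\frac{BT_1}{z^2}+\frac B{d^2T_1},$$
which tends to zero with $\hat p$. So a trial succeeds with probability at least $c\sqrt{\hat p}$.

Consecutive trials started at $\tau_l$ are independent. With probability at least $1/2$, one of them succeeds within $\ell\le KT_1/\sqrt{\hat p}$ slots. For small $\hat p$ we have $T_1\ge1/p$, so both $\ell/z^2$ and $\epsilon\ell/z$ are at most $K\sqrt{\hat p}$. Lemma 4 therefore applies when $p_0$ is small, and gives $\mathcal E\ge z/16$. ∎

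If $\mathbb EX^3$ is also bounded, Theorem 4 and Proposition 1 show that the excess has exact order $p^{-1}\log(1/\hat p)$ for $\hat p\le p_0$.

**Corollary 2.** *Consider a heavy-traffic family with fixed service rates that are not all equal. Then LSQ-Random$(p_\epsilon)$ is heavy-traffic optimal if and only if*
$$\frac{p_\epsilon}{\epsilon\log(1/\epsilon)}\to\infty.$$

*Proof.* Sufficiency follows from Theorem 4, since $\hat p\ge\epsilon$ and $\epsilon\Lambda\to0$.

Conversely, suppose $p_\epsilon\le A\epsilon\log(1/\epsilon)$ along a subsequence. Along it, $\hat p\to0$, and eventually $\log(1/\hat p)\ge\frac12\log(1/\epsilon)$. The rates are unequal, so Proposition 1 applies with a fixed $d$ for small $\epsilon$. It gives $\epsilon\mathcal E\ge c/(2A)$. ∎

## VI. Discussion

**Which errors matter.** By (3), an error is costly only when it is comparable with the current backlog. This explains why Theorem 4 has $\log(1/p)$ rather than $\log(1/\epsilon)$ when $p\ge\epsilon$: most long gaps between updates occur while the queues are long.

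**Random versus periodic updates.** With unequal service rates, independent updates need a logarithmic factor more messages than periodic updates to be heavy-traffic optimal. A rare long gap creates backlog that drains only at rate $\epsilon$.

**Scope.** The constant $K$ in Theorem 1 does not depend on $m$. We have not optimized its dependence on $n$, and we make no claim about many-server limits. The policies in Theorems 2 and 3 are adversarial. They show the limits of what an error condition alone can guarantee.

## VII. Conclusion

LSQ remains strongly stable when the error spread is any fixed fraction of the backlog below $1/(n(H_n-1))$. This is the best threshold that holds for all service rates. The same inequality bounds the excess backlog in terms of the error tail or the update rate. Theorem 3 and Proposition 1 give lower bounds of matching order when third moments are bounded.

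## VIII. Future work

**Fixed service rates.** Theorem 2 uses widely separated rates. The exact threshold for a given rate vector remains open, and we have not treated the boundary case $\eta=\eta_n$.

**Other dispatching rules.** It would be useful to extend (3) to the randomized rules of [2], for which (2) can fail.

## References

[1] S. Vargaftik, I. Keslassy, and A. Orda. LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers. *IEEE/ACM Transactions on Networking*, 2020. arXiv:2003.02368.

[2] X. Zhou, N. Shroff, and A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. *Performance Evaluation*, 2021. arXiv:2002.08908.

[3] Y. Luo and M. Zubeldia. Heavy-traffic optimality of Skip-the-Longest-Queues in heterogeneous service systems. arXiv:2503.02982, 2025.

[4] G. Mendelson and X. Kuang. Load balancing using sparse communication. arXiv:2206.02410, 2022.

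[5] R. Atar and D. Lipshutz. Heavy traffic limits for join-the-shortest-estimated-queue policy using delayed information. *Mathematics of Operations Research*, 2021.

[6] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 2012.

[7] D. Hurtado-Lange, S. M. Varma, and S. T. Maguluri. Logarithmic heavy traffic error bounds in generalized switch and load balancing systems. arXiv:2003.07821, 2020.

[8] X. Zhou, J. Tan, and N. Shroff. Flexible load balancing with multi-dimensional state-space collapse: Throughput and heavy-traffic delay optimality. *Performance Evaluation*, 127–128:176–193, 2018.

[9] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *ACM STOC*, 1987.

[10] K. Jasińska, J. Kuszmaul, and G. Lee. The semi-oblivious cup game: An imperfect information setting. arXiv:2602.18610, 2026.

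[11] P. Dupuis and R. J. Williams. Lyapunov functions for semimartingale reflecting Brownian motions. *Annals of Probability*, 1994.

[12] S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

[13] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 2002.

## Appendix: Proofs of lemmas

### A. Proof of Lemma 1

We use standard facts about the Lindley recursion with $\mathbb E\xi=-\epsilon<0$ and $\mathbb E\xi^2<\infty$ [12, Sections III.6 and X.2]. The variable $P(t)$ is distributed as the maximum, up to time $t$, of the random walk with steps $\xi$. The all-time maximum $P_\infty$ has finite mean. This gives the stated convergence. Moreover, with $\xi$ independent of $P_\infty$ and $I=(P_\infty+\xi)^-$,
$$\mathbb EI=\epsilon,\qquad2\epsilon\,\mathbb EP_\infty=\mathbb E\xi^2-\mathbb EI^2. \tag{14}$$

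(a) By (14), $\epsilon\ge\nu\,\mathbb E\xi^-\ge\nu/B$. The number of strict ascending ladder epochs of the walk equals $k$ with probability $\nu(1-\nu)^k$. Since the steps are integers, $P_\infty$ is at least this number. Hence $\mathbb P(P_\infty\le x)\le\nu(x+1)$. Also $1/\nu\le1+\mathbb EP_\infty\le1+B/(2\epsilon)\le2B/\epsilon$.

(b) For $x\ge1$, part (a) gives
$$\mathbb E\min\{1,x^2/P_\infty^2\}\le\int_0^1\mathbb P(P_\infty\le x/\sqrt y)\,dy\le4B\epsilon x.$$
Since $g$ is bounded,
$$\overline{\mathbb E}[g(P)]=\mathbb Eg(P_\infty)\le\mathbb E\big[X^2\min\{1,4B\epsilon X\}\big]\le4B\epsilon\Lambda.$$

(c) Combine (14) with $0\le\mathbb EI^2\le\mathbb E[X^2;P_\infty<X]\le\mathbb Eg(P_\infty)$. ∎

### B. Proof of Lemma 2

Let $k=|S|$. Since $S$ is active, (6) gives
$$q_i=q(S)-q(S\setminus\{i\})\ge\big((1-\delta)r_k-r_{k-1}\big)F\ge(w_k-\delta)F\ge\delta F.$$
If $k<n$, then (4) and (6) give
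$$\min_lq_l\le\frac{|q|-q(S)}{n-k}\le\frac{1-r_k+\delta}{n-k}F\le(w_k-\gamma+\delta)F.$$
The difference is at least $(\gamma-2\delta)F\ge(\eta+3\delta)F$. ∎

### C. Proof of Lemma 3

The sum in (5) is a $C^3$ function of $(q,F)$. For an active set, $q(S)/(r_{|S|}F)=1-\delta+\delta u_S$. So, at the solution, the derivative of the sum with respect to $F$ is $-4\Gamma/(\delta F)$, where
$$\Gamma=\delta+(1-\delta)\sum_Su_S^3\in[1,2^n].$$
By the implicit function theorem, $F$ is $C^3$ and
$$\nabla F=\sum_S\pi_S\mathbf 1_S,\qquad\pi_S=\frac{u_S^3}{r_{|S|}\Gamma}. \tag{15}$$
This gives $0\le\pi_S\le n$ and $2^{-n}u^3\le\omega\le n2^nu^3$.

The function $F$ is homogeneous of degree one. By Euler's identity,
$$|q|\le F=\sum_S\pi_S\,q(S)\le(\pi_N+\omega)|q|,$$
so $\pi_N+\omega\ge1$.

By (5), $0\le1-u_N^3\le1-u_N^4\le2^nu^4$ and $0\le\Gamma-1\le2^nu^3$. Hence $|\pi_N-1|\le Ku^3$, and so $\|\nabla F-\mathbf 1_N\|\le Ku^3$.

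The gradient of $q(S)/F(q)$ has norm at most $K/|q|$. This gives the Lipschitz bound for every $u_S$, and hence for $u$. It also gives $\|\nabla(u_S^3)\|\le Ku_S^2/|q|$ for every $S$.

For $S\ne N$, the last bound is at most $Ku^2/|q|$. The same bound holds for $\nabla(u_N^3)$. Indeed, if $u_N<1/2$, then $2^nu^4\ge15/16$, so $u$ is bounded below. If $u_N\ge1/2$, differentiate $u_N^3=(1-\sum_{S\ne N}u_S^4)^{3/4}$. Differentiating (15) now gives $\|\nabla^2F\|\le Ku^2/|q|$. ∎

### D. Proof of Lemma 4

Since $z\ge1/c_0\ge128B$, we have $J\ge1$ and $J\ge z/(256B)$.

Let $I(t)=(P(t)+\xi(t))^-$ be the unused service of the pooled queue. Then $D(t+1)\ge D(t)-I(t)$, and $I(t)>0$ forces $P(t+1)=0$. So $D$ is nondecreasing on each cycle $[\tau_l,\tau_{l+1})$. The cycles of $P$ are i.i.d. with mean length $1/\nu$. By Wald's identity, the unused service in a cycle has mean $\epsilon/\nu\le2B$.

Fix a large $l$ in the given class. Let $M$ be the largest absolute partial sum of $\xi$ over the $\ell$ slots starting at $\tau_l$. By Doob's inequality,
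$$\mathbb EM\le2\sqrt{B\ell}+\epsilon\ell\le2Bc_0z.$$
For small $c_0$, Markov's inequality shows that each of the following events has probability at most $1/8$.

1. *$P$ exceeds $z/4$ during $[\tau_l,\tau_l+\ell]$.* On this interval, $P\le2M$.
2. *$\tau_{l+J}<\tau_l+\ell$.* This requires at least $J$ of the $\ell$ slots to start with $P=0$. Each such slot has conditional mean unused service at least $1/B$, and the total unused service in the $\ell$ slots is at most $M$. So the expected number of such slots is at most $B\,\mathbb EM$.
3. *The unused service in the $2J$ cycles after $\tau_l$ exceeds $z/4$.* Its mean is at most $4BJ\le z/32$.

With probability at least $1/8$, none of these events occurs and $|Q|$ reaches $z$ during $[\tau_l,\tau_l+\ell]$. In that case $D\ge3z/4$ at some time in $[\tau_l,\tau_{l+J}]$. Hence $D(\tau_{l'})\ge z/2$ for $l+J\le l'<l+2J$.

These ranges cover all large $l'$. So $\mathbb E\min\{D(\tau_{l'}),z\}\ge z/16$ for all large $l'$.

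The length of a cycle is independent of the history at its start. With $k=\lfloor\nu T\rfloor$, we obtain
$$\sum_{t<T}\mathbb E\min\{D(t),z\}\ge\frac{(k-O(1))z}{16\nu}-z\,\mathbb E(\tau_k-T)^+.$$
The last expectation is $o(T)$, by the $L^1$ law of large numbers. Dividing by $T$ completes the proof. ∎

### E. Proof of Lemma 5

On the nonnegative quadrant, let $y=R/(R+P)$ and $h(R,P)=R^2y^2$, with $y=h=0$ at the origin. Away from the origin,
$$\partial_Rh=(4-2y)Ry^2,\qquad\partial_Ph=-2Ry^3,\qquad\|\nabla^2h\|\le Ky^2.$$
Consider one slot that starts at $(R,P)\ne(0,0)$. The increments satisfy $\Delta R=\max\{X-b,-R\}$, $\Delta P\ge\xi$ and $|\Delta R|+|\Delta P|\le KX$.

If $R\ge b$, then $\Delta R$ has mean $-(1+\epsilon)$. The first-order term of the change in $h$ then has mean at most
$$-2(1+\epsilon)Ry^2+2\epsilon Ry^3\le-2Ry^2.$$
If $R<b$, its mean is at most $Ky^2$. In both cases, its mean is at most $(K-2R)y^2$.

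Along the step, $y$ changes by at most $K\min\{1,X/(R+P)\}$. So the Taylor remainder has mean at most $Ky^2+Kg(P)$.

The quantity $(K-R)y^2$ is positive only if $R<K$. It is then at most a constant times $\min\{1,P^{-2}\}\le g(P)$. Hence
$$\mathbb E[\Delta h\mid\mathcal F_t]\le-Ry^2+Kg(P).$$
This also holds at the origin, where $\Delta h\le X^2$.

Summing over time and using Lemma 1(b) gives $\overline{\mathbb E}[Ry^2]\le K\epsilon\Lambda$. Finally, $3R>\beta P$ implies $y\ge\beta/(3+\beta)$, so $(3R-\beta P)^+\le KRy^2$. ∎
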